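# The Boundary Between Evaluating and Finding Probabilistic Plans Is Sharp and Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the cost of finding a small plan in a probabilistic domain depends on the probability tables from which the domain is built. A finite set $F$ of nonnegative rational tables determines a restriction E-MAJSAT($F$) of the basic plan-existence problem. We prove that for every $F$ this problem is in P, is PP-complete under Turing reductions, or is $\mathrm{NP^{PP}}$-complete. The last case arises when the tables can express a function with a symmetry of sufficiently large prime order but no symmetric optimum. We also prove that this criterion is undecidable, even when all variables are Boolean. Hence, unless $\mathrm{PP}=\mathrm{NP^{PP}}$, no algorithm can inspect a finite set of propositional tables and report whether planning with them is $\mathrm{NP^{PP}}$-complete. The corresponding classifications for satisfiability, optimization, and nonnegative weighted counting are all decidable.

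## 1. Introduction

Littman, Goldsmith, and Mundhenk (1998) showed that evaluating a small acyclic plan in a propositional domain is PP-complete, whereas deciding whether a good one exists is $\mathrm{NP^{PP}}$-complete. They isolated the second task as the problem E-MAJSAT, and they observed that search typically adds one layer of nondeterminism to the cost of evaluation. The designer of a planner needs to know more. For which kinds of domain is the extra layer really present, and can they be recognized from their building blocks?

For the simpler problems that E-MAJSAT combines, such questions have complete answers. Schaefer (1978) classified satisfiability for every finite set of Boolean constraint types, and Bulatov (2017) and Zhuk (2020) treated arbitrary finite sets of values. There are similar classifications for optimization (Kozik & Ochremiak, 2015; Kolmogorov, Krokhin, & Rolínek, 2017) and for counting with nonnegative weights (Bulatov, 2013; Dyer & Richerby, 2013; Cai, Chen, & Lu, 2016). In each case an algorithm can test which side of the boundary a given set of constraints lies on.

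We show that E-MAJSAT also has a complete classification, but that it is not effective. The classification makes no assumption on the tables. In particular, it does not assume that a variable can be fixed to a constant. The failure of effectiveness already occurs for Boolean variables, where Schaefer's criterion is a list of six explicit conditions.

This undecidability differs from that of plan existence with an unbounded horizon (Madani, Hanks, & Condon, 2003), although both derive from probabilistic automata. Every planning instance considered here is finite and solvable in $\mathrm{NP^{PP}}$. The undecidable question is whether a given family of instances requires search at all.

### 1.1 Languages and Planning Domains

Fix a finite set $D$ of at least two values. A *language* $F$ is a finite set of functions $f:D^k\to\mathbb{Q}_{\ge0}$ of various arities. It is *Boolean* if $D=\{0,1\}$. A *constraint* applies a member of $F$ to a list of variables, possibly with repetitions. A *gadget* consists of choice variables $x$, chance variables $y$, and constraints $f_1,\dots,f_s$. It defines the function

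$$Z(x)=\sum_y\prod_{j=1}^s f_j(x,y).$$

We write $\langle F\rangle$ for the set of functions defined by gadgets. It is closed under products, summation over an argument, and identification of arguments. The problem E-MAJSAT($F$) asks, given a gadget and a rational threshold $\theta$ in binary, whether $\max_x Z(x)>\theta$.

To read this as planning, let a plan set the variables $x$ and then take one final action. That action draws $y$ uniformly and runs one independent test for each constraint, which succeeds with probability proportional to $f_j(x,y)$. The goal is to pass all tests. The success probability is a known multiple of $Z(x)$. This is the domain in Theorem 4 of Littman et al. (1998), with tables in place of clauses.

Two properties of a language determine its complexity.

- $F$ is *balanced* (Cai et al., 2016) if, whenever the arguments of a function in $\langle F\rangle$ are split to index the rows and columns of a matrix, any two rows are proportional or have disjoint supports.
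- $F$ *breaks symmetry* if there are $g\in\langle F\rangle$, a prime $p>|D|$, and a permutation $\pi$ of the arguments of $g$ with $\pi^p=\mathrm{id}$, such that $g$ is invariant under $\pi$ but no maximizer of $g$ is. Otherwise $F$ *preserves symmetry*.

### 1.2 Example Languages

Linear equations modulo 2 form balanced languages.

The language containing only the implication $x\to y$ is unbalanced, but it preserves symmetry. By the four functions theorem (Ahlswede & Daykin, 1978), its gadgets satisfy $Z(x\vee x')Z(x\wedge x')\ge Z(x)Z(x')$. The join of all maximizers is therefore a maximizer, and every symmetry fixes it.

Adding the clause $\neg x\vee\neg y$ breaks symmetry. Summing $w\to x$ over $w$ gives the weight $1+x$. Put this weight on three variables and forbid any two from both being true. The result is invariant under rotation, but each maximizer has exactly one true variable.

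### 1.3 Background

Completeness refers to polynomial-time many-one reductions unless Turing reductions are specified. We use $\mathrm{P^{PP}}=\mathrm{P^{\#P}}$, the $\mathrm{NP^{PP}}$-completeness of E-MAJSAT, and four other published results.

**Fact A** (Cai et al., 2016). *Computing the value of a gadget without choice variables takes polynomial time if $F$ is balanced, and is #P-hard otherwise.*

Operations on $D$ act on tuples coordinatewise. A *polymorphism* of a set of relations is an operation preserving each of them. An operation is *cyclic* if rotating its arguments does not change it, and *idempotent* if $f(c,\dots,c)=c$ for all $c$.

**Fact B** (Geiger, 1968). *A nonempty relation on a finite set is preserved by all polymorphisms of a set $\Gamma$ of relations if and only if it is definable from $\Gamma$ and equality by conjunction and existential quantification.*

**Fact C** (Bulatov & Jeavons, 2001; Barto & Kozik, 2012). *Suppose an idempotent algebra on a finite set $C$ has no cyclic term operation of some prime arity $p>|C|$. Then there are disjoint nonempty sets $C_0,C_1\subseteq C$ such that each term operation $f$ has an index $j$ with $f(C_{s_1},\dots,C_{s_k})\subseteq C_{s_j}$ for all bits $s_1,\dots,s_k$.*

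An *automaton* consists of rational stochastic $n\times n$ matrices $M_j$, a rational probability vector $\alpha$, and a rational vector $\beta\in[-1,1]^n$. It is *empty* if $\alpha^TM_w\beta\le0$ for every product $M_w$ of the matrices, including the empty product. This is the usual strict-cutpoint question, with the cutpoint subtracted from the final vector.

**Fact D** (Paz, 1971; Condon & Lipton, 1989). *Emptiness of automata is undecidable.*

### 1.4 Results Summary

**Theorem 1** *For every language $F$, the complexity of* E-MAJSAT($F$) *is as given in Table 1.*

| Language | Plan Evaluation | Plan Existence | Reference |
|---|---|---|---|
| balanced | polynomial time | in P | Appendix A |
| unbalanced, preserves symmetry | #P-hard | PP-complete (Turing) | Section 3 |
| unbalanced, breaks symmetry | #P-hard | $\mathrm{NP^{PP}}$-complete | Section 4 |

Table 1: The classification. The evaluation column is due to Cai et al. (2016).

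Section 2 shows that the line between the last two rows is undecidable for Boolean languages. Sections 2, 3, and 4 use different techniques and can be read independently.

## 2. Boolean Languages

In this section, we build a language that needs search only if a given automaton accepts something.

**Theorem 2** *From an automaton one can compute an unbalanced Boolean language $F$ with the following properties.*

1. *If the automaton is empty, the all-zero assignment maximizes every function in $\langle F\rangle$.*
2. *Otherwise, some unary $g\in\langle F\rangle$ has $g(1)>g(0)>0$, and $F$ breaks symmetry.*

In the first case, $F$ preserves symmetry, and E-MAJSAT($F$) is in PP because only one plan has to be evaluated. Theorem 1 and Fact D therefore give the following.

**Corollary 3** *It is undecidable whether a Boolean language breaks symmetry. Unless $\mathrm{PP}=\mathrm{NP^{PP}}$, it is also undecidable, given a Boolean language $F$, whether* E-MAJSAT($F$) *is $\mathrm{NP^{PP}}$-complete.*

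It is easy to simulate an automaton by a correctly wired gadget. The difficulty is that Boolean variables have no types, so a gadget can split, merge, permute, and reuse the wires of the simulation. We arrange that every wiring error is detected and favors the value 0.

### 2.1 The Construction

Add unreachable states so that $n\ge6$, and put $m=n+1$. Fix a tree on $[m]=\{1,\dots,m\}$ consisting of three paths with $1$, $2$, and $n-3$ edges leaving a common vertex. This tree has no nontrivial automorphism, and its complement is connected. Identify its edges with the states of the automaton. The other two-element subsets of $[m]$ are *non-edges*.

A *port* is an argument position of a constraint, and a *bundle* is a list of $m$ ports. An assignment to a bundle is a *pattern*, written as the set $y\subseteq[m]$ of positions with value 1.

Choose a rational $h>0$ so small that $\zeta=(m+1)h$ satisfies

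$$\zeta+3\sqrt\zeta<2^{-4(m+1)(m+2)}.\tag{1}$$

Put $\lambda=1-h$, $\mu(y)=4^{-|y|}$, and $\bar S=(5/4)^m$. For a real function $r$ on patterns, define the linear forms

$$\begin{aligned}
S(r)&=\sum_y\mu(y)r(y),\\
d(r)&=\sum_{v\in[m]}\bigl(\lambda r(\emptyset)-r(\{v\})\bigr)+\sum_{y\text{ a non-edge}}r(y),\\
\sigma_a(r)&=r(a)-\tfrac34\lambda^2r(\emptyset)\qquad\text{for each edge }a,\\
\tau(r)&=\alpha^T\sigma(r)-\tfrac1{10}r(\emptyset)-2d(r)/h.
\end{aligned}$$

The vector $\sigma$ will carry the computation, and $d$ will detect wiring errors.

For a linear form $L(r)=\sum_yL_yr(y)$, let $\hat L(y)=L_y/\mu(y)$. If $y$ is drawn with probability $\mu(y)r(y)/S(r)$, then

$$\mathbb E\,\hat L(y)=L(r)/S(r).\tag{2}$$

Choose a rational $\eta>0$ so small that, with $\gamma=\eta/(20\bar S)$, we have $\eta|\hat\tau|\le1/10$ and $\eta^2\hat\tau^2\le\gamma$ everywhere. Define

$$q(y)=1+\eta\hat\tau(y),\qquad u(r)=\sigma(r)-\frac{2d(r)}{\min(h,\gamma)}\,\mathbf 1.$$

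Choose a rational $\varepsilon>0$ with $\varepsilon|\hat u_a|\le1/6$ everywhere. Finally, choose an odd $N$ such that the majority of $N$ independent bits, each equal to 1 with probability $\frac12+0.09\,\varepsilon/\bar S$, is 1 with probability at least $0.95$.

A *gate* has an output bundle $o$ and input bundles $y_1,\dots,y_k$. Its weight is

$$\lambda^{|o|}\,c_o(y_1,\dots,y_k)\prod_i\mu(y_i),$$

where $c_o=1$ if $|o|\le1$, $c_o\in[\frac12,1]$ if $o$ is an edge, and $c_o=0$ otherwise. The language $F$ contains the following gates, specified by their values $c_a$ on edges $a$.

- The *start gate* has no input, and $c_a=\frac34+\beta_a/4$.
- The *letter gate* for $M_j$ has one input, and $c_a(y)=\frac34+\varepsilon(M_j\hat u(y))_a$.
- The *majority gate* has $N$ inputs. Draw independent bits $b_i$ with $\Pr(b_i=1)=\frac12+\varepsilon\alpha^T\hat u(y_i)$, and let $c_a=\frac12+\frac12\Pr(\text{the majority is }1)$.

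The only other member of $F$ is the *probe*. It has one input bundle $y$ and one further port $x$, called its *flag*. Its weight is $\mu(y)q(y)^x$.

Expose the two ports of a non-edge of the start gate and sum over its other ports. The resulting binary function $\nu$ vanishes exactly at $(1,1)$. Hence $F$ is unbalanced.

For a list $Y$ of $m$ variables, let $Z(Y=y)$ be the total weight of the assignments giving $Y$ the pattern $y$. The *profile* of $Y$ is $r(y)=Z(Y=y)/Z(Y=\emptyset)$.

### 2.2 Nonempty Automata

**Proof of Theorem 2, part 2:** Connect gates in a tree, using fresh variables to join each input bundle to the output bundle of a separate child. The profile of the output of the root is $r(o)=\lambda^{|o|}\mathbb E\,c_o$, where the inputs are independent and distributed as in Equation 2. Thus $d(r)=0$, $1\le S(r)\le\bar S$, and

$$u_a(r)=\sigma_a(r)=\lambda^2\bigl(\mathbb E\,c_a-\tfrac34\bigr).$$

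Suppose $\alpha^TM_w\beta>0$. By Equation 2, a start gate followed by the appropriate letter gates makes $\sigma$ a positive multiple of $M_w\beta$. So $s=\alpha^T\sigma$ is positive.

We amplify $s$ by repeated majority, as in von Neumann (1956). Feed $N$ copies of the current tree into a majority gate. Each bit is 1 with probability at least $\frac12+\varepsilon s/\bar S$. The probability of a majority is increasing and concave in the bit probability on $[\frac12,1]$, so it is at least $\frac12+\min(5s,0.45)$. Since $\lambda^2\ge0.9$, the new value of $s$ is at least $\min(2s,\frac15)$.

After finitely many rounds $s\ge\frac15$, and so $\tau(r)>0$. Attach a probe and expose its flag. The resulting unary function has

$$g(1)/g(0)=1+\eta\tau(r)/S(r)>1.$$

For large $k$, the symmetric function $\prod_{i\ne j}\nu(x_i,x_j)\prod_ig(x_i)^k$ of three variables is maximized exactly when one variable is 1. Hence $F$ breaks symmetry with $p=3$. ∎

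### 2.3 Empty Automata

Assume now that the automaton is empty, and let

$$K=\{z\in\mathbb R^n:\alpha^TM_wz\le0\text{ for all }w\}.$$

This cone contains $\beta$ and every entrywise nonpositive vector. Each $M_j$ maps it into itself, and $\alpha^Tz\le0$ for all $z\in K$.

The induction needs a larger class of gadgets. A *sink* is a constraint with one input bundle and weight $\mu(y)\phi(y)$, where $\phi>0$ and $\max\phi\le2\min\phi$. A *network* consists of gates, probes, and sinks, with each port attached to a variable or to the constant 0. Its *size* is the number of gates and probes. A probe whose flag has been fixed is a sink, and so is $\mu q^2$.

We allow the list $Y$ in a profile to contain repetitions and the constant 0. Patterns inconsistent with these have weight zero.

**Lemma 4** *Every network has the following properties.*

*(a) Let $X$ be a set of variables and $x$ an assignment to it. If the variables set to 1 carry $k_1$ output ports, $k_2$ input ports, and $k_3$ flags, then*

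$$Z(X=x)\le\lambda^{k_1}2^{-k_2}(1-\gamma)^{k_3}\,Z(X=0).$$

*(b) Every profile $r$ satisfies $u(r)\in K$ and $\tau(r)\le-1/20$.*

**Proof:** We use induction on size, and assume both statements for all smaller networks.

First, we prove (a) by lowering ports from 1 to 0 one at a time, a device also used by Weitz (2006). Whatever the other ports hold, the weight with an output port at 1 is at most $\lambda$ times the weight with that port at 0. For an input port the factor is at most $1/2$, because $\mu$ changes by a factor of 4 and the remaining term by at most 2. Lower all these ports first.

The only ports of $X$ still at 1 are now flags, and their probes act as sinks. Choose one of these probes, and let $r$ be the profile of its input in the network without it. That network is smaller, so $0\le r\le1$ and $\tau(r)\le-1/20$. By Equation 2, the total weight with this flag at 1, divided by the total weight with it at 0, is

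$$\mathbb E\,q=1+\eta\tau(r)/S(r)\le1-\gamma.$$

Lowering the flags in turn proves (a). We record that the same calculation gives

$$\mathbb E\,q^2\le1-2\gamma+\gamma\le1.\tag{3}$$

Next, we prove (b). Let $r$ be the profile of $Y$. By (a), $0\le r\le1$, so $\sigma(r)\le\mathbf1$. If $d(r)\ge h/2$, then $u(r)\le0$ entrywise and $\tau(r)\le-1/10$, and we are done.

Suppose, then, that $d(r)<h/2$. Each term $\lambda-r(\{v\})$ is at least $-h$, so

$$r(\{v\})>1-\zeta\quad\text{for all }v,\qquad r(y)<\zeta\quad\text{for all non-edges }y.\tag{4}$$

In particular, the entries of $Y$ are distinct variables, which we identify with their positions. By (a), none carries an input port. Each carries at most $2(m+1)$ output ports, because $\lambda^{2(m+1)}\le1/(1+2\zeta)\le1-\zeta$. The rest of the proof has three steps.

*Step 1: Flags on $Y$ have little effect.* Take expectations over the other variables, weighted by the network with $Y=\emptyset$. For $v\in Y$, let $G_v$ be the product of the factors $q$ of the probes whose flag is $v$. Let $O_y\in[0,1]$ be the factor by which the gate weights change when $Y$ is raised to $y$. Then

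$$r(y)=\mathbb E\Bigl[O_y\prod_{v\in y}G_v\Bigr].$$

Hence $\mathbb E\,G_v>1-\zeta$. Changing the probes flagged by $v$ from sinks $\mu$ to sinks $\mu q^2$, one at a time, gives $\mathbb E\,G_v^2\le1$ by Equation 3. Therefore $\mathbb E(G_v-1)^2\le2\zeta$. Writing $G_vG_{v'}-1=G_v(G_{v'}-1)+(G_v-1)$ and applying Cauchy–Schwarz, we obtain

$$|r(y)-\mathbb E\,O_y|\le2\sqrt{2\zeta}\le3\sqrt\zeta\qquad\text{whenever }|y|=2.\tag{5}$$

*Step 2: $Y$ is the output bundle of one gate.* Fix a non-edge $y=\{v,v'\}$. At most $4(m+1)$ output ports lie on $v$ and $v'$. Let $X$ be the set of variables outside $Y$ in the output bundles containing these ports. Then $|X|\le4m(m+1)$. By (a), the event $X=0$ has probability at least $2^{-|X|}$ given $Y=\emptyset$.

Suppose that in every gate, the output ports on $v$ and $v'$ form a pattern of nonzero weight. On the event $X=0$ we would then have $O_y\ge4^{-4(m+1)}$. This gives $\mathbb E\,O_y\ge2^{-4(m+1)(m+2)}$, contradicting Equations 1, 4, and 5.

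So in some gate these ports form a pattern of weight zero. That gate has output ports on both $v$ and $v'$, since otherwise $r(\{v\})$ or $r(\{v'\})$ would vanish.

Every vertex lies in a non-edge, so every $v$ carries an output port. By (a), $r(\{v\})\le\lambda$, and all terms of $d(r)$ are nonnegative. A second output port on $v$ would give $d(r)\ge\lambda-\lambda^2>h/2$. Thus each $v$ carries exactly one output port.

The two ports belonging to any non-edge of $Y$ therefore form a non-edge in a single gate. The complement of the tree is connected, so all $m$ ports belong to the same gate. The resulting permutation of $[m]$ maps non-edges to non-edges. It is an automorphism of the tree, and hence the identity.

*Step 3: That gate produces a vector in $K$.* We now have $\mathbb E\,O_y=\lambda^{|y|}\mathbb E\,c_y$. We claim that the vector $z$ with entries $z_a=\mathbb E\,c_a-\frac34$ lies in $K$. Note that when $Y=\emptyset$, the gate acts as a sink $\mu$ on each of its inputs.

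For the start gate, $z=\beta/4$.

For a letter gate, $z=\varepsilon M_ju(r')/S(r')$, where $r'$ is the profile of its input in a smaller network. This lies in $K$ by induction.

For the majority gate, the bits $b_i$ may be correlated through the network. Condition on all of them except $b_i$. This multiplies the sinks on the other inputs by functions with values in $[\frac13,\frac23]$, so they remain sinks. The conditional probability that $b_i=1$ is therefore

$$\tfrac12+\varepsilon\alpha^Tu(r')/S(r')\le\tfrac12,$$

where $r'$ is again a profile in a smaller network. Revealing the bits in order couples them below independent fair bits. The majority is thus 1 with probability at most $\frac12$, and $z\le0$. This proves the claim.

By Equation 5, $\alpha^T\sigma(r)\le\lambda^2\alpha^Tz+3\sqrt\zeta\le1/20$. Since $d(r)\ge0$, we get $\tau(r)\le-1/20$.

If $Y$ carries no flag, then $r(y)=\mathbb E\,O_y$, so $d(r)=0$ and $u(r)=\lambda^2z\in K$. If some $v\in Y$ carries a flag, then (a) gives $r(\{v\})\le\lambda(1-\gamma)$. In that case $d(r)\ge\gamma/2$, so $u(r)\le0$ and again $u(r)\in K$. ∎

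Every gadget over $F$ is a network. Part 1 of Theorem 2 follows by applying Lemma 4(a) to its choice variables.

## 3. Languages That Preserve Symmetry

In this section, we compute an exact optimum with a counting oracle. Sums of high powers of $Z$ approximate its maximum; Doucet, Godsill, and Robert (2002) use such powers for sampling. Polynomially large powers cannot separate exponentially close plans, however. We repeatedly shrink the set of candidates so that the approximation can be applied at a finer scale.

We begin with a duality argument of a kind that is standard for valued constraints (Kozik & Ochremiak, 2015).

**Lemma 5** *Suppose $F$ preserves symmetry, and let $p>|D|$ be prime. There is a distribution $\omega_p$ on cyclic $p$-ary operations such that, for all $g\in\langle F\rangle$ and all $x^1,\dots,x^p$ in the support of $g$,*

$$\mathbb E_{f\sim\omega_p}\log g(f(x^1,\dots,x^p))\ge\frac1p\sum_i\log g(x^i).\tag{6}$$

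**Proof:** Consider functions in $\langle F\rangle$ whose arguments are indexed by $D^p$, so that an assignment is an operation $f:D^p\to D$. Call such a function a *test* if it is positive at all projections $\mathrm{pr}_i$. Tests are closed under products, and $f\mapsto g(f(x^1,\dots,x^p))$ is a test.

Let $\Omega$ be the set of cyclic operations at which all tests are positive. Some test $T_0$ vanishes at every other cyclic operation. We want a distribution on $\Omega$ with $\mathbb E\log T(f)\ge\frac1p\sum_i\log T(\mathrm{pr}_i)$ for every test $T$.

Suppose there is none. By compactness, finitely many tests already exclude all distributions. By the minimax theorem, a nonnegative combination of their logarithms violates the inequality strictly at every $f\in\Omega$. The coefficients can be taken rational, and then integral. So a single test $T$ has $T(f)^p<\prod_iT(\mathrm{pr}_i)$ on $\Omega$.

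For large $k$, the test $T_0T^k$ has this property at every cyclic $f$. Multiply its $p$ images under rotation of $D^p$. The product is invariant under rotation, and it is larger at a projection than at any invariant assignment. This breaks symmetry, a contradiction. ∎

Fix a nonzero $Z\in\langle F\rangle$ with $n$ arguments. Let $R$ be its support and $M$ its maximum, and put $\varphi(x)=\log(M/Z(x))$ on $R$. The next lemma says that near-optimality can be checked a few coordinates at a time. It is a quantitative relative of the theorem of Baker and Pixley (1975).

**Lemma 6** *Suppose $F$ preserves symmetry. There are a constant $p$ and an integer $\kappa=n^{O(1)}$, with constants depending only on $F$, for which the following holds. In polynomial time with an NP oracle, one can compute from a gadget for $Z$ a box $U=\prod_vU_v$ that contains a maximizer and satisfies*

$$\varphi(x)\le\kappa\max_{|I|<p}\ \min\{\varphi(y):y\in R,\ y_I=x_I\}\qquad\text{for all }x\in R\cap U.$$

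**Proof:** For $f\sim\omega_p$, consider the binary operation $b(x,w)=f(x,\dots,x,w)$. Along some sequence of primes, its distribution converges to a limit $\omega$. Operations in the support of $\omega$ preserve $R$, and Equation 6 gives

$$\mathbb E_{b\sim\omega}\,\varphi(b(x,w))\le\varphi(x)\qquad\text{for }x,w\in R.\tag{7}$$

Fix a prime $p$ and an operation $f$ with $\omega_p(f)>0$ whose binary operation $b_0$ lies in the support of $\omega$.

Let $D_v$ be the projection of $R$ to coordinate $v$. Let $\mathcal T$ be the monoid generated by the maps $b(\cdot,w)$, for $w\in R$ and $b$ in the support of $\omega$. These maps act coordinatewise on $\prod_vD_v$. By Equation 7, the minimizers of $\varphi$ on any $\mathcal T$-invariant subset of $R$ again form a $\mathcal T$-invariant set.

For each $v$, the maps induced on $D_v$ form a monoid of bounded size. A word of bounded length therefore achieves the smallest possible image on $D_v$, and the NP oracle supplies tuples $w\in R$ that realize this word. Compose these $n$ words to obtain $e\in\mathcal T$ with a smallest image $U_v$ in every coordinate. The image of a maximizer under $e$ is a maximizer in $U$.

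By minimality, $et$ permutes each $U_v$ for every $t\in\mathcal T$. The restrictions of the maps $et$ to $U$ thus form a group $G$.

Fix $x\in R\cap U$, and let $\psi(J)=\min\{\varphi(y):y\in R,\ y_J=x_J\}$. If $|J|\ge p$, split $J$ into nearly equal parts $J_1,\dots,J_p$. Let $y^i$ attain $\psi(J\setminus J_i)$, and put $z=f(y^1,\dots,y^p)$. Since $\varphi\ge0$, Equation 6 gives

$$\varphi(z)\le\omega_p(f)^{-1}\max_i\psi(J\setminus J_i).$$

Because $f$ is cyclic, $z_v=b_0(x_v,y^i_v)$ for $v\in J_i$.

We now restore agreement with $x$ on $J$ at no cost. Choose $t\in\mathcal T$ minimizing $\varphi(tz)$. Every point of $\mathcal Ttz$ then has cost at most $\varphi(z)$. For $w\in R$, let $m_w\in G$ be the restriction of $e\,t\,b_0(\cdot,w)$, and put

$$\chi=m_{y^1}m_x^{-1}m_{y^2}m_x^{-1}\cdots m_x^{-1}m_{y^p}\in G.$$

On a coordinate $v\in J_i$, each $m_{y^j}$ with $j\ne i$ agrees with $m_x$, so $\chi$ agrees with $m_{y^i}$. Hence $\chi(x)$ and $etz$ agree on $J$. The point $\chi^{-1}(etz)$ lies in $\mathcal Ttz$ and agrees with $x$ on $J$. Therefore $\psi(J)\le\varphi(z)$.

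Each use of this bound shrinks $J$ by a factor of at most $1-1/(2p)$ and loses a constant factor. Starting from $J=[n]$, we reach sets of size less than $p$ after $O(\log n)$ uses. ∎

**Theorem 7** *If $F$ preserves symmetry, then $\max_xZ(x)$ is computable in polynomial time with a #P oracle.*

**Proof:** Scale the tables to integers, and assume $Z\ne0$, which the oracle can test. Compute an integer $H\ge|D|^nM$ of polynomial bit length. Choose a polynomially large integer $k$ with $H^{2/k}\le1+1/(4\kappa)$.

We maintain an integer $\ell$ and a set $L\subseteq U$, described by a list of forbidden partial assignments to fewer than $p$ coordinates. The invariant is that $L$ contains a maximizer and that $Z\ge\ell$ on $L\cap R$. Initially $L=U$ and $\ell=0$. Write $\Delta=M-\ell$.

For a polynomial-time decidable set $L'\subseteq L$, let

$$A(L')=\sum_{x\in L'}Z(x)(Z(x)-\ell)^k.$$

The binomial theorem reduces this to $k+1$ counting queries. We have $\Delta^k\le A(L)\le H\Delta^k$. If $A(L)=0$, we return $\ell$.

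Otherwise, we forbid every partial assignment $x_I=a$ with $|I|<p$ for which

$$A(L\cap\{x_I=a\})<A(L)/H.$$

The maximizers in $L$ survive. Each surviving partial assignment extends to some $y\in L\cap R$ with $(Z(y)-\ell)^k\ge\Delta^k/H^2$, and hence with $Z(y)\ge M-\Delta/(4\kappa)$. By Lemma 6, every surviving $x\in R$ satisfies

$$Z(x)\ge M\Bigl(1-\frac{\Delta}{4\kappa M}\Bigr)^\kappa\ge M-\frac\Delta4.$$

The integer $\delta=\lfloor A(L)^{1/k}\rfloor$, computed before the deletions, lies between $\Delta$ and $5\Delta/4$. Since $Z$ is integral, we may increase $\ell$ by $\lceil\delta/2\rceil$. This at least halves $\Delta$, so the procedure ends after polynomially many rounds. ∎

If $F$ is also unbalanced, Fact A and binary search give PP-hardness under Turing reductions. This proves the second row of Table 1.

## 4. Languages That Break Symmetry

Here we must simulate counting underneath a maximum. Reductions by interpolation, which are usual in counting complexity, do not commute with maximization. We use approximations of exponential accuracy, in the manner of Bulatov, Dyer, Goldberg, Jerrum, and McQuillan (2013).

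We may assume that $F$ contains equality. An equality constraint can be removed by merging its variables, and the merged variable is a choice variable if either one was.

Call a nonnegative function with real algebraic values *simulable* if, in time polynomial in $t$, one can compute a gadget and a positive rational scale factor that approximate it within $2^{-t}$. Substituting such approximations into an instance of size $s$ changes its value by at most $2^{O(s)-t}$ after rescaling. Simulable functions are therefore closed under gadget constructions, and under exponentially convergent limits of efficiently constructed, rescaled gadgets. In particular, if $g\ne0$ is simulable, then the powers $(g/\max g)^t$ simulate the indicator of its maximizers.

Let $\Gamma$ be the set of supports of simulable functions, and let $\mathbb A$ be the algebra of its polymorphisms. A *subuniverse* is a set closed under the operations. By Fact B, the nonempty subuniverses of powers of $\mathbb A$ are exactly the nonempty members of $\Gamma$.

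**Lemma 8** *Suppose $F$ breaks symmetry. There are a subalgebra $B$ of a power of $\mathbb A$, a quotient $E=B/{\approx}$ generated by two elements $0$ and $1$, and a map $\xi:E\to\{0,1\}$ fixing these elements, with the following properties.*

*(a) The indicator of $\approx$ is simulable, and its classes have equal size.*

*(b) Let $\bar P$ be the subuniverse of $E^k$ generated by a nonempty $P\subseteq\{0,1\}^k$. For each $z\in\bar P$, the tuple $\xi(z)$ lies in $P$ and in the subuniverse generated by $z$.*

*(c) Equality is the only congruence of $E$ contained in the kernel of $\xi$.*

**Proof:** Take $g$, $\pi$, and $p$ witnessing that $F$ breaks symmetry. A cyclic $p$-ary operation of $\mathbb A$, applied to the $p$ rotations of a maximizer, would produce an invariant maximizer. So $\mathbb A$ has no such operation.

Let $e$ be a unary operation of $\mathbb A$ with a smallest image $C$. For every unary operation $t$, the map $et$ permutes $C$. Thus $t^-=(et)^{|C|!-1}e$ maps into $C$, depends only on $t|_C$, and satisfies $t^-t=\mathrm{id}$ on $C$. For an operation $f$, put $t_f(x)=f(x,\dots,x)$ and $f^\circ=t_f^-f$.

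The operations of $\mathbb A$ that map into $C$ and are idempotent there restrict to an idempotent algebra on $C$, which includes every $f^\circ$. It has no cyclic $p$-ary term operation, since composing one with $e$ would give a cyclic operation of $\mathbb A$. Let $C_0,C_1$ be given by Fact C.

Fix a list $\bar c$ of the elements of $C$. A *literal with truth value $s$* is a tuple $(c,c',\bar c)$ with $c\in C_s$ and $c'\in C_{1-s}$. Let $\iota$ exchange the first two entries of a tuple.

If $b=f(b_1,\dots,b_k)$ for literals $b_i$, then the last entries of $b$ determine $t_f^-$. So the literal $b^\circ=t_f^-(b)$ depends only on $b$. Let $\xi(b)$ be its truth value. For an index $j$ depending only on $f$, we have

$$\xi(f(b_1,\dots,b_k))=\xi(b_j).\tag{8}$$

Also, $(\iota b)^\circ=\iota(b^\circ)$, so $\xi(\iota b)=1-\xi(b)$.

Choose a true literal $a$ for which the subuniverse $B$ generated by $a$ and $\iota a$ is smallest. A nonempty $\iota$-invariant subuniverse of $B$ contains some pair $b^\circ,\iota b^\circ$, and therefore equals $B$. Applying this to sets of maximizers shows that *every nonzero, $\iota$-invariant, simulable function supported in $B$ is constant on $B$*.

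Let $\approx$ be the largest congruence of $B$ contained in the kernel of $\xi$. It is $\iota$-invariant, and it satisfies (c). Let $1$ and $0$ be the classes of $a$ and $\iota a$.

Every unary polynomial of $B$ has the form $f(\cdot,a,\iota a)$. By Equation 8, two literals of $B$ with the same truth value generate a congruence inside the kernel of $\xi$, so they are equivalent. For (b), write $z=f(z^1,\dots,z^l)$ with $z^i\in P$. Then $t_f^-(z)=z^j=\xi(z)$ in $E^k$.

For (a), take a simulable matrix $W$ with support $\approx$. After multiplying it entrywise by its images under transposition and $\iota$, we may assume that it is invariant under both. It is block diagonal with positive blocks. Let $\rho$ be its largest eigenvalue.

By the Perron–Frobenius theorem, the matrix powers $(W/\rho)^t$ converge exponentially to $\sum_iv_iv_i^T$, where the $v_i$ are the positive unit eigenvectors of the blocks attaining $\rho$. The diagonal of this limit is simulable and $\iota$-invariant, so it is constant on $B$. Hence every block attains $\rho$, each $v_i$ is constant on its block, and the blocks have equal size. The limit is a multiple of the indicator of $\approx$. ∎

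Call a function on $E^k$ simulable if its lift to $B^k$, extended by zero, is simulable. By (a), sums over $E$ correspond to sums over $B$ up to a constant factor. Summing over classes shows that the nonempty subuniverses of $E^k$ are exactly the supports of nonzero simulable functions.

The set $E$ may have more than two elements, and the language may be unable to exclude the others. We show that they form a partial Boolean algebra, a structure like those of Kochen and Specker (1967).

**Lemma 9** *There are a partial binary operation $\mid$ on $E$ and a family of subsets of $E$, called contexts, with the following properties.*

*(a) Each context is a nontrivial Boolean algebra with $\mid$ as its NAND operation. Subalgebras of contexts are contexts, and $\{0,1\}$ is a context.*

*(b) The indicators of these relations are simulable: the graph of $\mid$; for each fixed $k$, the set of $k$-tuples contained in a context; and a unary relation that meets each context exactly in its top element.*

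**Proof:** Let $P$ be the graph of Boolean NAND. Consider the pairs $(z,z')$ for which some $x,y$ have both $(x,y,z)\in\bar P$ and $(x,y,z')\in\bar P$. They form a symmetric subuniverse, which is reflexive because it contains $(0,0)$ and $(1,1)$. By Lemma 8(b), it lies in the kernel of $\xi$. Its transitive closure is a congruence, hence equality. So $\bar P$ is the graph of a partial operation $\mid$.

Let $Q_l$ be the Boolean relation with coordinates $X\subseteq[l]$ and $l$ rows, where row $i$ has a 1 at $X$ exactly when $i\in X$. Each $z\in\bar Q_l$ satisfies

$$z(X)\mid z(X')=z([l]\setminus(X\cap X')).$$

The image of $z$ is thus a homomorphic image of a Boolean algebra. It is nontrivial because $\xi$ separates $z(\emptyset)$ from $z([l])$. We define the contexts to be these images. The preimage of a subalgebra consists of the unions of the parts of a partition of $[l]$. Restricting $z$ to those unions gives a member of some $\bar Q_{l'}$. This proves (a).

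Take a simulable function with support $\bar Q_l$, and multiply its images under all permutations of $[l]$. The maximizers of the product form a nonempty invariant subuniverse. By Lemma 8(b), it contains a row of $Q_l$, and by invariance it contains every row. So it equals $\bar Q_l$, and the indicator of $\bar Q_l$ is simulable.

A member of $\bar Q_l$ is determined by its values on any family that generates the Boolean algebra of subsets of $[l]$. Summing out the other coordinates therefore gives an indicator again. The coordinates $X$, $X'$, and their NAND, for free generators with $l=4$, give $\bar P$. A family of $k$ free generators with $l=2^k$ gives the subuniverse generated by $\{0,1\}^k$, which is the set of $k$-tuples contained in a context.

The coordinate $[1]$ with $l=1$ gives the set of all top elements of contexts. An element is the top of a context containing it exactly when $x\mid(x\mid x)=x$, and this condition does not depend on the context. ∎

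**Theorem 10** *If $F$ breaks symmetry, then* E-MAJSAT($F$) *is $\mathrm{NP^{PP}}$-complete.*

**Proof:** For membership, guess $x$ and evaluate $Z(x)$ with the oracle.

For hardness, write an E-MAJSAT instance as a NAND circuit $\Psi(x,y)$. Let $N(x)$ count the accepted $y$, and let $N^*=\max_xN(x)$. Add unused choice variables so that at least $|E|$ assignments attain $N^*$.

Build an instance over $E$ with a variable for every input and gate, in which only $x$ consists of choice variables. Require every $|E|$-tuple of inputs to lie in a context, every gate to obey $\mid$, and the output to be a top element. The first requirement puts all inputs in one context. The gate values are then uniquely determined.

Suppose the inputs lie in a context $A$. Each atom of $A$ gives a Boolean input, obtained by recording which input values lie above that atom. This is a bijection between inputs over $A$ and families of Boolean inputs indexed by the atoms. The inputs generate $A$ exactly when these Boolean inputs are distinct. The output is the top element exactly when $\Psi$ accepts all of them.

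Now fix choice values generating a context $A_0$. Its atoms $a$ give distinct Boolean choices $x^a$. The number of satisfying extensions is

$$\sum_{A\supseteq A_0}\ \prod_{a\text{ an atom of }A_0}\bigl(N(x^a)\bigr)_{k(a,A)}.$$

Here $A$ ranges over contexts, $k(a,A)$ counts the atoms of $A$ below $a$, and $(N)_k=N(N-1)\cdots(N-k+1)$. This expression is nondecreasing in each $N(x^a)$, and enough distinct maximizers are available. The value of the instance is therefore $\Phi(N^*)$, where

$$\Phi(N)=\max_{A_0}\sum_{A\supseteq A_0}\prod_a(N)_{k(a,A)}.$$

The function $\Phi$ depends only on $F$. It is strictly increasing on the nonnegative integers, because the term $A=A_0$ is a positive power of $N$. For an integer $\theta\ge0$, we thus have $N^*>\theta$ exactly when the value exceeds $\Phi(\theta)+\frac12$.

Finally, replace each variable by a tuple of variables over $D$, and each constraint by a gadget accurate enough that the rescaled value changes by less than $1/4$. This is a polynomial-time many-one reduction. ∎

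## 5. Applications

### 5.1 Marginal MAP

E-MAJSAT($F$) is the decision form of marginal MAP inference for unnormalized Markov networks with potentials in $F$. Park and Darwiche (2004) proved $\mathrm{NP^{PP}}$-completeness of the corresponding problem for general Bayesian networks. Theorem 1 classifies every fixed set of potentials. Evidence is the special case in which $F$ contains the indicator of each value.

The threshold is part of the input throughout, as it is in plan existence. Fixing it changes the problem. Akmal and Williams (2021) showed that E-MAJSAT for two-literal clauses is in P at probability threshold $1/2$. By Section 1.2 and Theorem 10, it is $\mathrm{NP^{PP}}$-complete when the threshold is given.

### 5.2 Correlation Inequalities

A Boolean language can be read as a set of interactions among spins $(-1)^x$. The first Griffiths inequality, as extended by Kelly and Sherman (1968), gives a sufficient condition on the interactions for every spin in every finite system to have nonnegative mean. Theorem 2 rules out an effective necessary and sufficient condition.

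**Corollary 11** *It is undecidable, given finitely many nonnegative rational interactions on Boolean spins, whether every spin has nonnegative mean in every finite system built from them.*

**Proof:** For the languages of Theorem 2, every system has positive total weight. A spin has nonnegative mean exactly when its unary marginal satisfies $g(0)\ge g(1)$. This holds for all systems if and only if the automaton is empty. ∎

## 6. Conclusions

For a fixed set of tables, finding an optimal plan either reduces to evaluating plans or has the full complexity $\mathrm{NP^{PP}}$. A single finite gadget that breaks a symmetry certifies the second outcome. One can search for such a certificate by enumerating gadgets, but Corollary 3 implies that its size has no computable bound in terms of the language. For Boolean languages, one cannot even decide whether leaving every choice variable false is always optimal.

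Two questions remain open. Our undecidability proof uses rational weights and tables of large arity, and we do not know whether it extends to unweighted Boolean relations. We also do not know how the middle row of Table 1 divides under many-one reductions.

## Appendix A. Balanced Languages

The following argument adapts the vector representations of Cai et al. (2016) to maximization.

**Theorem 12** *If $F$ is balanced, then $\max_xZ(x)$ is computable in polynomial time.*

**Proof:** Adding indicators of single values preserves balance. To see this, move each fixed chance variable into the row index. Fixing variables then only deletes or zeroes rows and columns. By Fact A, we can therefore evaluate $Z(x)$, and we can extend any partial assignment to a point in the support of $Z$ when such a point exists. Assume $Z\ne0$.

Let $V_i(x_1,\dots,x_i)=\max_{x_{i+1},\dots,x_n}Z(x)$. For each positive integer $t$, the function $\sum_{x_{i+1},\dots,x_n}Z(x)^t$ lies in $\langle F\rangle$ and has the same support as $V_i$. Its $t$th root tends to $V_i$. Viewing $V_i$ as a matrix with column index $x_i$, we conclude that rows with overlapping supports are proportional.

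Hence there is a function $s_i$ on $D$ with

$$V_i(x_1,\dots,x_i)=V_{i-1}(x_1,\dots,x_{i-1})\,s_i(x_i)$$

whenever the left side is positive.

We compute $s_n,\dots,s_1$ in that order. Once $s_{i+1},\dots,s_n$ are known, any positive entry of $V_i$ equals $Z(x)/\prod_{j>i}s_j(x_j)$ for any extension $x$ in the support. For each possible value $a$ of $x_i$, find a point of the support with $x_i=a$ and compute its row of $V_i$. Dividing the entry at $a$ by the maximum of that row gives $s_i(a)$. All these numbers are ratios of values of $Z$, so they have polynomial length. At the end we obtain $V_0=\max_xZ(x)$. ∎
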